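# Relative Margin and Tight Affine Invariant Risk Bounds for Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative margin of a linear predictor is its margin divided by the spread of its outputs on the training sample. Unlike the absolute margin, it is unchanged by invertible transformations of the features. This article determines how much generalization it certifies. For $n$ independent examples from an arbitrary distribution with features in $\mathbb R^d$, with high probability every predictor with relative margin $1/B$ has error $O(d\ln(2B)/n)$. The bound involves no norm, no $\ln n$ and no dependence on the number of classes. If a prescribed fraction $\tau$ of the examples may violate the margin or spread constraints, the excess of the risk over the training loss is $O(\sqrt{\tau d\ln(2B)/n}+d\ln(2B)/n)$. For $d\ge4$ and $n\ge 4d$, the first bound is tight for binary problems when $B\le n/d$, and for multi-class problems whenever it is nontrivial. The proofs rest on a volume inequality which shows that a regularizer built from the training data costs only $O(d)$ nats. The same inequality gives a dimension-free bound for separated samples. It also shows that, on separable binary problems, the Gibbs and Bayes point classifiers attain the optimal PAC rate under every log-concave prior of full support.

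**Keywords:** Relative Margin, Data-Dependent Regularization, Affine Invariance, Structured Prediction, Log-Concave Measures.

## 1. Introduction

A risk bound turns a property observed on the training sample into a guarantee on future examples. For linear classifiers, the usual property is the ratio of the margin to the radius of the data (Vapnik, 1995; Larsen and Schalburg, 2025). An invertible linear map can make this ratio arbitrarily small without changing the set of available classifiers. Shivaswamy and Jebara (2010) therefore proposed measuring margin relative to the spread of the projections. On separable data, their relative margin machine (RMM) chooses a vector satisfying

$$1\le y_i\,w^\top x_i\le B\qquad\forall\,1\le i\le n. \tag{1}$$

Condition (1) is affine invariant. The accompanying risk bounds are not, since they involve the norms of $w$ and of the examples. This leaves open what (1) guarantees on its own.

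This article answers that question. With probability $1-\delta$, every $w\in\mathbb R^d$ satisfying (1) has error at most

$$\frac 6n\Big(d\ln(4B+4)+\ln\frac2\delta\Big). \tag{2}$$

The examples need only be independent and identically distributed. For constant $B$, this is the best rate any algorithm can achieve. Indeed, the lower bound of Ehrenfeucht et al. (1989) applies to distributions on basis vectors, where every labeling has $B=1$. The main result, Theorem 10, extends (2) to predictors that violate either side of (1) on part of the sample.

The closest earlier guarantees are of two kinds. Uniform bounds give $O(d\ln(n/d)/n)$ for all consistent binary classifiers; see Kontorovich and Larsen (2026) for a recent study. Algorithm-specific bounds give $O(d/n)$ for the single solution returned by the hard margin support vector machine (SVM) (Bousquet et al., 2020). Bound (2) is uniform and has the optimal rate, so in the binary case its gain is a logarithmic factor.

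With many classes, the difference is qualitative. Uniform bounds for consistent linear predictors must grow with the number of classes (Daniely and Shalev-Shwartz, 2014), which is typically exponential in structured prediction. Bound (2) holds unchanged under structured spread constraints of the kind introduced by Shivaswamy and Jebara (2009).

The main obstacle is that the spread constraints depend on the sample. Such dependence has been handled by holding out data (Parrado-Hernández et al., 2012) or by assuming that the hypothesis set is stable (Foster et al., 2019). Here a single example can shrink the hypothesis set by an arbitrary factor. A related geometric result is due to Hayakawa et al. (2023), who show that random polytopes contain scaled depth regions. That result locates the hypothesis set inside the convex hull of the vectors with small tails, but does not bound the tail of each member. The approach taken below compares volumes instead. It can be seen as a volumetric counterpart of the sampling arguments of Clarkson and Shor (1989) and Bousquet et al. (2020), with no compression set.

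The article is organized as follows. Section 2 gives motivation. Section 3 proves the volume inequality. Risk bounds are derived in Section 4 and lower bounds in Section 5. Section 6 concludes, and the Appendix states the standard results that are used.

**Notation** An example is $z=(x,y)$, where $y$ is one of $q\ge2$ labels and $q$ is finite. Given a feature map $\phi$ into $\mathbb R^d$, a vector $w$ predicts the label that maximizes $w^\top\phi(x,\cdot)$. Let $\mathcal A(z)=\{\phi(x,y)-\phi(x,y'):y'\ne y\}$. The margin, spread and error are

$$m(w,z)=\min_{a\in\mathcal A(z)}w^\top a,\qquad \|w\|_z=\max_{a\in\mathcal A(z)}|w^\top a|,\qquad \mathrm{err}(w)=\Pr[m(w,z)\le0].$$

The spread is a seminorm. The margin is concave in $w$, and $|m(w,z)-m(v,z)|\le\|w-v\|_z$. The binary case is $\mathcal A(z)=\{yx\}$, and a bias is represented by a constant feature. The sample $S=(z_1,\dots,z_n)$ is drawn *iid*. The Euclidean norm is $\|\cdot\|$, and $c,C$ denote positive universal constants.

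## 2. Motivation

### 2.1 Motivation with a two dimensional example

Place $N$ positive examples at equally spaced angles $\theta_1,\dots,\theta_N$ on the unit circle. Suppose the $k$th point is absent from the training set. The affine function

$$f_k(\theta)=\frac{2\,(1-\cos(\theta-\theta_k))}{1-\cos(2\pi/N)}-1 \tag{3}$$

equals $-1$ at that point and lies in $[1,N^2/2]$ at all the others. It overfits by singling out one of $N$ possibilities, and its spread is of order $N^2$. This suggests that a spread of $B$ provides about $\ln B$ nats of freedom per dimension, however large the sample is.

### 2.2 Motivation from landmarks

Shivaswamy and Jebara (2010) define their function class on an independent set of *landmarks*. They then argue, in their Theorem 17, that the class defined on the training data is contained in the landmark class.

Such an inclusion can fail even for one landmark. Their constraints have the form $(1-D)\|w\|^2+D(w^\top x_i)^2\le2E$ with $0<D<1$. Let the data be uniform on the circle and let $v$ be a landmark. Almost surely $\max_i|v^\top x_i|<1$. The largest multiple of $v$ allowed by the training data therefore violates the constraint at $v$.

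A weaker statement is true for every distribution. If a random half of the training data serves as landmarks, the expected ratio of the volume of the training class to that of the landmark class is at least $4^{-d}$. This turns out to be enough.

## 3. From inclusion to volume

**Definition 1** *Let $\mu$ be a probability measure on $\mathbb R^d$ with a log-concave density. Let $C_1,\dots,C_n$ be convex sets whose intersection has positive measure. For $J\subseteq[n]$, put $K_J=\bigcap_{i\in J}C_i$, with $K_\emptyset=\mathbb R^d$, and let $\mu_J$ be $\mu$ conditioned on $K_J$. Define*

$$s(J)=\sum_{i\in J}\Big(1-\frac{\mu(K_J)}{\mu(K_{J\setminus i})}\Big),\qquad s^*=\max_{J\subseteq[n]}s(J).$$

The $i$th term of $s(J)$ is the probability that a random point satisfying the other constraints violates constraint $i$.

### 3.1 Leaving one constraint out

For a convex set $K$, the function $t\mapsto\ln\mu(tK)$ is concave on $t>0$ by Fact A. Denote its right derivative at $t=1$ by $g(K)$.

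**Lemma 2**
*i) If the $C_i$ are unit balls of seminorms, then $s(J)\le2g(K_J)$. If in addition $\mu$ is even, then $s^*\le2d$.*

*ii) If the $C_i$ are halfspaces, then $s^*\le ed$.*

**Proof** Fix $J$. Write $K=K_J$, and let $p_i<1$ be the $i$th term of $s(J)$. In case (ii), first translate so that the centroid of $\mu_J$ is the origin. In both cases, $C_i\subseteq tC_i$ for $t>1$.

Consider the sets $E_i=K_{J\setminus i}\cap(tC_i\setminus C_i)$. A point of $E_i$ violates constraint $i$ and no other constraint in $J$, so these sets are disjoint. They all lie in $tK\setminus K$. Hence

$$\sum_{i\in J}\frac{\mu_{J\setminus i}(tC_i\setminus C_i)}{1-p_i}\le\frac{\mu(tK)}{\mu(K)}-1. \tag{4}$$

Indices with $p_i=0$ can be ignored.

i) By Fact B, the numerator in (4) is at least $p_i-p_i^{(t+1)/2}$. Dividing by $t-1$ and letting $t\downarrow1$ gives

$$\sum_i\frac{p_i\ln(1/p_i)}{2(1-p_i)}\le g(K).$$

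Since $\ln(1/p)\ge1-p$, the first claim follows. An even log-concave density is nonincreasing along rays from the origin. In that case $\mu(tK)\le t^d\mu(K)$ for $t\ge1$, so $g(K)\le d$.

ii) Let $f$ be the density of $\mu$. Jensen's inequality gives $\mathbf E_{\mu_J}\ln f\le\ln f(0)$. For $t<1$, log-concavity and a second use of Jensen's inequality yield

$$\mu(tK)\ge t^d\int_Kf(w)^tf(0)^{1-t}dw=t^d\mu(K)\,\mathbf E_{\mu_J}\big(f(0)/f(w)\big)^{1-t}\ge t^d\mu(K).$$

The left derivative of $\ln\mu(tK)$ at one is thus at most $d$. By concavity, $g(K)\le d$.

Up to null sets, $C_i=\{w:a_i^\top w\le h_i\}$ with $h_i>0$. Let $f_i$ be the log-concave density of $a_i^\top w$ under $\mu_{J\setminus i}$. Since $0<p_i<1$, it is continuous at $h_i$. The same limit in (4) gives

$$\sum_i\frac{h_if_i(h_i)}{1-p_i}\le d.$$

Fact C applied to $\mu_J$ shows that $\int_0^{h_i}f_i\ge(1-p_i)/e$. So some $b\in[0,h_i]$ has $f_i(b)\ge(1-p_i)/(eh_i)$. Log-concavity implies $f_i(b)f_i(h_i+u)\le f_i(h_i)f_i(b+u)$ for $u\ge0$. Integrating over $u$ gives $f_i(b)p_i\le f_i(h_i)$. Each term in the last display is therefore at least $p_i/e$. ■

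### 3.2 Landmarks drawn from the training set

**Theorem 3** *Let $J$ contain each index independently with probability $\theta\in(0,1]$. Then, as measures,*

$$\mu_{[n]}\le\theta^{-s^*}\,\mathbf E_J\,\mu_J .$$

**Proof** Let $\psi(\theta)=\mathbf E_J[1/\mu(K_J)]$. Differentiating this polynomial gives

$$\theta\psi'(\theta)=\mathbf E_J\sum_{i\in J}\Big(\frac1{\mu(K_J)}-\frac1{\mu(K_{J\setminus i})}\Big)=\mathbf E_J\frac{s(J)}{\mu(K_J)}\le s^*\psi(\theta).$$

Integration yields $\psi(1)\le\theta^{-s^*}\psi(\theta)$. On $K_{[n]}$, the densities of $\mu_{[n]}$ and $\mathbf E_J\mu_J$ with respect to $\mu$ are $\psi(1)$ and $\psi(\theta)$. Elsewhere $\mu_{[n]}$ vanishes. ■

### 3.3 Data-dependent priors

Suppose now that each example $z$ measurably determines a convex set $C(z)$. Take $C_i=C(z_i)$, and assume that $\mu(K_{[n]})>0$ almost surely. Write $\mu_S$ and $s^*(S)$ for $\mu_{[n]}$ and $s^*$. The next result is a PAC-Bayesian bound in the style of McAllester (1999), except that its prior $\mu_S$ has seen the whole sample.

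**Theorem 4** *With probability at least $1-\delta$, every distribution $\rho$ concentrated on $\{v:m(v,z_i)>0\ \forall i\}$ satisfies*

$$\mathbf E_{v\sim\rho}\,\mathrm{err}(v)\le\frac3n\Big(\mathrm{KL}(\rho\,\|\,\mu_S)+s^*(S)\ln2+\ln\frac2\delta\Big).$$

**Proof** Define

$$Z=2^{-s^*(S)}\int\mathbf 1[m(v,z_i)>0\ \forall i]\;e^{n\,\mathrm{err}(v)/3}\,d\mu_S(v).$$

Apply Theorem 3 with $\theta=1/2$, and retain in the indicator only the indices outside $J$. Given $J$, those examples are independent of $\mu_J$. Therefore

$$\mathbf EZ\le\mathbf E_J\sup_{0\le\epsilon\le1}e^{-(n-|J|)\epsilon+n\epsilon/3}\le1+e^{n/3}\Big(\frac{1+e^{-1}}2\Big)^n\le2.$$

By Markov's inequality, $Z\le2/\delta$ with probability at least $1-\delta$. The claim follows from the change of measure inequality $\mathbf E_\rho h\le\mathrm{KL}(\rho\|\mu_S)+\ln\mathbf E_{\mu_S}e^h$, where $e^h$ is the integrand above. ■

A first consequence concerns the classifiers studied by Herbrich et al. (2001).

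**Corollary 5** *Consider a binary problem in which some $w$ has $yw^\top x>0$ almost surely. Let $\mu$ have a positive log-concave density, and let $\mu_S$ be $\mu$ conditioned on classifying $S$ correctly. With probability at least $1-\delta$,*

$$\mathbf E_{v\sim\mu_S}\,\mathrm{err}(v)\le\frac{6d+3\ln(2/\delta)}n,$$

*and the centroid of $\mu_S$ has error at most $e$ times this bound.*

**Proof** Take $C(z)=\{v:yv^\top x>0\}$. The intersection of these sets is open and nonempty, so it has positive measure. Apply Theorem 4 with $\rho=\mu_S$, using Lemma 2(ii) and $3e\ln2<6$. By Fact C, an example misclassified by the centroid is misclassified by at least a $1/e$ fraction of $\mu_S$. ■

The usual PAC-Bayesian bound contains the logarithm of the inverse prior mass of the version space, which a linear transformation can make arbitrarily large. Corollary 5 has no such term.

## 4. Risk bounds

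### 4.1 Function class definitions

Margin and spread are positively homogeneous in $w$, so the required margin is normalized to one.

**Definition 6** *For $B\ge1$, let $\mathcal H_B^S=\{w:m(w,z_i)\ge1,\ \|w\|_{z_i}\le B\ \ \forall i\}$. The relative margin loss and its empirical mean are*

$$\ell_w(z)=\min\Big\{1,\ \max\Big\{0,\ 1-m(w,z),\ \frac{\|w\|_z}B-1\Big\}\Big\},\qquad \hat L_B(w)=\frac1n\sum_{i=1}^n\ell_w(z_i).$$

This loss dominates the zero-one loss and satisfies $|\ell_w(z)-\ell_v(z)|\le\|w-v\|_z$. The mean $\hat L_B(w)$ is at most the fraction of examples that violate either constraint. At any feasible point of the soft margin RMM, it is also at most the average slack.

### 4.2 Bounds for separated samples

**Theorem 7** *Fix $B\ge1$. With probability at least $1-\delta$, every $w\in\mathcal H_B^S$ has error at most (2).*

**Proof** Let $\mu=\mathcal N(0,\sigma^2I)$ and $C(z)=\{v:\|v\|_z\le B+1\}$. Put $K=\{u:\|u\|_{z_i}\le1\ \forall i\}$, so that $K_{[n]}=(B+1)K$.

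Given $w\in\mathcal H_B^S$, let $\rho$ be the law of $w+u$, where $u$ is drawn from $\mu$ conditioned on $K$. Almost surely, $w+u$ lies in $(B+1)K$ and has positive margin on every training example. Since $u$ is symmetric,

$$\mathrm{KL}(\rho\|\mu_S)=\frac{\|w\|^2}{2\sigma^2}+\ln\frac{\mu((B+1)K)}{\mu(K)}.$$

If $m(w,z)\le0$, concavity forces $m(w+u,z)\le0$ or $m(w-u,z)\le0$. Hence $\mathrm{err}(w)\le2\mathbf E_\rho\mathrm{err}$, a symmetry argument also used by Herbrich and Graepel (2002). Theorem 4 now gives

$$\mathrm{err}(w)\le\frac6n\Big(\frac{\|w\|^2}{2\sigma^2}+\ln\frac{\mu((B+1)K)}{\mu(K)}+s^*(S)\ln2+\ln\frac2\delta\Big). \tag{5}$$

The second term is at most $d\ln(B+1)$, and $s^*(S)\le2d$ by Lemma 2(i). With probability at least $1-\delta$, the event of Theorem 4 holds for infinitely many integers $\sigma$. Letting $\sigma\to\infty$ along them removes the first term. ■

Keeping $\sigma$ finite eliminates the ambient dimension instead.

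**Theorem 8** *Fix $B\ge1$ and $r>0$. With probability at least $1-\delta$, the following holds for every $w\in\mathcal H_B^S$ and every subspace $E$ that passes within distance $r$ of all vectors in $\bigcup_i\mathcal A(z_i)$:*

$$\mathrm{err}(w)\le\frac Cn\Big(\dim(E)\ln(2B)+r^2\|w\|^2\ln(4nq)+\ln\frac2\delta\Big).$$

**Proof** Use (5) with $\sigma^{-2}=32r^2\ln(4nq)$. Its event does not depend on $E$. Let $k=\dim E$, and split $u\sim\mu$ into independent components $u'\in E$ and $u''\in E^\perp$. The Gaussian tail bound and a union bound give $\Pr[u''\in K/4]\ge1/2$. For any symmetric convex $L\supseteq K/2$ and any $t\ge1$,

$$\mu(tL)\le\Pr[u'\in tL]\le(2t)^k\Pr[u'\in L/2]\le2(2t)^k\mu(L).$$

The first step is Fact A, applied conditionally on $u''$. The second is scaling within $E$. The third holds because $u',u''\in L/2$ implies $u\in L$.

Taking $L=K$ bounds the second term of (5) by $k\ln(2B+2)+\ln2$. Taking $L=K_J/2$ and $t=2$, concavity gives

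$$g(K_J)\le2\ln\frac{\mu(K_J)}{\mu(K_J/2)}\le2(2k+1)\ln2.$$

Lemma 2(i) then shows that $s^*(S)\le4(2k+1)\ln2$. ■

The choice $E=\{0\}$ recovers the classical radius-margin bound. In general, $E$ may be chosen after seeing the data, and its directions are charged only through $\ln B$, however large their spread. A similar splitting underlies the distribution-dependent bounds of Sabato et al. (2013).

### 4.3 Local complexity

To allow violations, it is necessary to count the predictors that have small loss. The next lemma plays the role of the packing bound of Haussler (1995). Its essential feature is that the count does not depend on the loss level $\alpha$. Below, $Qf$ denotes the mean of $f$ under $Q$.

**Lemma 9** *Let $Q$ be a finitely supported distribution on examples, $\alpha>0$ and $0<\epsilon\le1$. Suppose that $Q\ell_w\le\alpha$ for all $w\in W$, and that $Q(\ell_w-\ell_{w'})^2>\epsilon^2\alpha$ for all distinct $w,w'\in W$. Then $\ln|W|\le Cd\ln(2B/\epsilon)$.*

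**Proof** It suffices to treat finite $W$. Set $\eta=\epsilon^2/16$, $M=4B/\eta$ and $R=1+\max_{w\in W}\|w\|$. Define

$$G_w=\{v:Q[\,|\ell_v-\ell_w|>\eta\,]\le6\eta\alpha\}.$$

If $G_w$ and $G_{w'}$ meet, then $|\ell_w-\ell_{w'}|\le2\eta$ outside a set of mass $12\eta\alpha$. This implies

$$Q(\ell_w-\ell_{w'})^2\le2\eta\,Q(\ell_w+\ell_{w'})+12\eta\alpha\le\epsilon^2\alpha.$$

The sets $G_w$, $w\in W$, are therefore disjoint. It remains to construct one probability measure $\pi$ that gives each of them substantial mass.

For a finite multiset $T$ of examples, let $U_T$ be the uniform distribution on

$$K_T=\{u:\|u\|\le R,\ \|u\|_z\le1\ \forall z\in T\}.$$

Let $U[\nu]=\mathbf E\,U_T$, where $T$ is a Poisson sample with intensity measure $\nu$. Apply Lemma 2(i) and Theorem 3 with $\mu$ uniform on the ball of radius $R$. Since a thinned Poisson sample is Poisson,

$$U[\eta\nu]\ge\eta^{2d}\,U[\nu]. \tag{6}$$

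Let $\pi$ be the law of $(M+\eta)u$ with $u\sim U[(d/\alpha)Q]$.

Fix $w\in W$. Call $z$ an outlier if $\|w\|_z>M$. Outliers have $\ell_w=1$, so their total mass is at most $\alpha$. Let $Q_w$ be the restriction of $Q$ to the other examples, without renormalization. Put $\nu_w=dQ_w/(\eta\alpha)$, and let $\rho_w$ be the law of $w+\eta u$ with $u\sim U[\nu_w]$.

The sample that defines $\pi$ contains no outlier with probability at least $e^{-d}$. Conditionally on this event, it is Poisson with intensity $\eta\nu_w$. On the same event $w\in MK_T$, so $w+\eta K_T\subseteq(M+\eta)K_T$. Comparing volumes and applying (6) gives

$$\pi\ge e^{-d}\Big(\frac\eta{M+\eta}\Big)^d\eta^{2d}\,\rho_w. \tag{7}$$

Next, $\rho_w(G_w)$ is bounded from below. Let $v=w+\eta u\sim\rho_w$. At an example that is not an outlier, $|\ell_v-\ell_w|>\eta$ requires $\|u\|_z>1$. By Fact D, with $T$ Poisson of intensity $\nu_w$,

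$$\int\mathbf E\,U_T[\|u\|_z>1]\,d\nu_w(z)=\mathbf E\sum_{z\in T}U_{T\setminus z}[\|u\|_z>1]=\mathbf E\,s(T)\le2d.$$

Such examples thus contribute expected $Q$-mass at most $2\eta\alpha$.

At an outlier, $\ell_v\ne\ell_w$ requires $\|w+\eta u\|_z<2B$. Condition on $T$ and consider the events $\|tw+\eta u\|_z<2B$. Their probabilities are nonincreasing in $t\ge0$ by Fact A. For $t=0,\eta,\dots,\lfloor1/\eta\rfloor\eta$ they are disjoint, because $\eta\|w\|_z>4B$. The event with $t=1$ therefore has probability at most $\eta$. Outliers contribute expected $Q$-mass at most $\eta\alpha$.

Markov's inequality now gives $\rho_w(G_w)\ge1/2$. Summing (7) over the disjoint sets $G_w$ yields

$$|W|\le2e^d\eta^{-2d}(1+4B/\eta^2)^d,$$

which proves the lemma. ■

### 4.4 Generalization bounds

**Theorem 10** *Fix $\tau\in[0,1]$ and $\delta\in(0,1)$, and let $S$ be drawn iid from any distribution with features in $\mathbb R^d$. With probability at least $1-\delta$, for all $B\ge1$ and all $w$ with $\hat L_B(w)\le\tau$,*

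$$\mathrm{err}(w)\le\hat L_B(w)+C\big(\sqrt{\tau\Delta}+\Delta\big),\qquad\Delta=\frac{d\ln(2B)+\ln(2/\delta)}n.$$

**Proof** The passage from local entropy to risk uses shifted symmetrization, as in Zhivotovskiy and Hanneke (2018). First fix $B$ and $\lambda\in(0,1/2]$, and put $D=1+d\ln(2B)$. With $P$ the true distribution and $\hat P$ the empirical one, let

$$Z=\sup_w\big[(P-\hat P)\ell_w-\lambda(P+\hat P)\ell_w\big].$$

Draw a second sample $z_1',\dots,z_n'$ and independent uniform signs $\sigma_i$. Let $Q$ be the empirical distribution of all $2n$ examples, and define

$$X_w=\frac1n\sum_i\sigma_i\big(\ell_w(z_i')-\ell_w(z_i)\big),\qquad Z'=\sup_w\,[X_w-2\lambda Q\ell_w].$$

Jensen's inequality and the exchangeability of $z_i$ and $z_i'$ give $\mathbf Ee^{tZ}\le\mathbf Ee^{tZ'}$ for $t>0$.

Condition on the examples. The increments of $X_w$ are sub-Gaussian with respect to $2/\sqrt n$ times the $L_2(Q)$ distance between the losses. Losses with $Q\ell_w\le\alpha$ have $L_2(Q)$ norm at most $\sqrt\alpha$. Lemma 9 and Fact E therefore provide a universal $C_0$ such that, with probability at least $1-2e^{-x}$,

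$$\sup_{w:\,Q\ell_w\le\alpha}X_w\le C_0\sqrt{\alpha(D+x)/n}. \tag{8}$$

For $j\ge0$, apply (8) at the level $\alpha_j=2^jC_0^2(D+x)/(\lambda^2n)$, with $x+j$ in place of $x$. Since $D+x+j\le2^j(D+x)$, the right side is at most $\lambda\alpha_j$. These events hold simultaneously with probability at least $1-4e^{-x}$.

On their intersection, any $w$ with $\alpha_{j-1}<Q\ell_w\le\alpha_j$ for some $j\ge1$ has $X_w\le2\lambda Q\ell_w$. Hence $Z'\le\lambda\alpha_0$. In other words, $Y=\lambda nZ'/C_0^2-D$ satisfies $\Pr[Y>x]\le4e^{-x}$ for $x\ge0$, and so $\mathbf Ee^{Y/2}\le5$.

The same moment bound holds with $Z$ in place of $Z'$. By Markov's inequality, $Z\le C\Delta/\lambda$ with probability at least $1-\delta$. Rearranging, every $w$ with $\hat L_B(w)\le\tau$ has

$$\mathrm{err}(w)\le P\ell_w\le\hat L_B(w)+4\lambda\tau+2C\Delta/\lambda.$$

The choice $\lambda=\min\{1/2,\sqrt{\Delta/\tau}\}$ proves the claim for fixed $B$.

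Finally, apply this result to $B=2^j$ with confidence parameter $\delta2^{-j-1}$, for each $j\ge0$. Rounding $B$ up to a power of two cannot increase $\hat L_B$. The rounding and the union bound change $\Delta$ by at most a constant factor. ■

### 4.5 Discussion of the bounds

Every quantity in Theorem 10 is unchanged when the features are multiplied by an invertible matrix $A$ and $w$ by $A^{-\top}$. With a constant feature, this includes all invertible affine maps. The transformation may even be chosen after seeing the sample. A further union bound over $\tau=2^j/n$ permits $\tau=\hat L_B(w)$, at the cost of adding $\ln\ln(3+n\hat L_B(w))$ to the numerator of $\Delta$.

The bound stops improving once $B$ is a constant. This is unavoidable when the distribution has rarely seen directions. In their absence, an ordinary hold-out argument shows that pushing $B$ toward one helps polynomially.

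**Proposition 11** *Consider a binary problem in which $\Sigma=\mathbf E\,xx^\top$ is finite and invertible, and $x^\top\Sigma^{-1}x\le\kappa d$ almost surely. Fix $B\ge1$, and let $n\ge16\kappa d\ln(2d/\delta)$ be even. With probability at least $1-\delta$, every $w$ satisfying (1) has*

$$\mathrm{err}(w)\le\frac Cn\Big(\kappa d\,(B-1)^2\ln(4n)+\ln\frac2\delta\Big).$$

**Proof** By invariance, assume $\Sigma=I$. By Fact F, the second moment matrix of the first half of the sample is at least $I/2$, except with probability $\delta/2$. Let $w_0$ be the minimum norm solution of (1) on that half. If none exists, there is nothing to prove. Otherwise $|(w-w_0)^\top x_i|\le B-1$ on that half, so $\|w-w_0\|^2\le2(B-1)^2$.

Apply Theorem 4 to the second half with confidence parameter $\delta/2$, $C(z)=\mathbb R^d$ and $\mu=\mathcal N(w_0,\sigma^2I)$, where $\sigma^{-2}=2\kappa d\ln(4n)$. Take $K$ and $\rho$ as in the proof of Theorem 7. The set $K$ has mass at least $1/2$ under $\mathcal N(0,\sigma^2I)$. Thus $\mathrm{KL}(\rho\|\mu)\le(B-1)^2/\sigma^2+\ln2$, and $\mathrm{err}(w)\le2\mathbf E_\rho\mathrm{err}$ completes the proof. ■

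## 5. Lower bounds

The constructions in this section combine the example of Section 2.1 with a coupon collector argument of the kind used by Auer and Ortner (2007).

**Theorem 12** *Let $d\ge4$, $n\ge4d$ and $B\ge1$. In each case below, there is a distribution for which the stated event has probability at least $1/2$. Each distribution admits a predictor whose margin and spread equal one on the whole support.*

*i) With two classes, some $w\in\mathcal H_B^S$ has $\mathrm{err}(w)\ge c\,(d/n)\ln(2\min\{B,n/d\})$.*

*ii) With a suitable finite number of classes, some $w\in\mathcal H_B^S$ has $\mathrm{err}(w)\ge c\min\{1,d\ln(2B)/n\}$.*

*iii) Let $H=\min\{B,1/\tau\}$, and suppose that $H\ge C$ and $\tau\ge(d/n)\ln H$. With two classes, some $w$ with $\hat L_B(w)\le\tau$ has $\mathrm{err}(w)\ge\hat L_B(w)+c\sqrt{\tau d\ln(H)/n}$.*

**Proof** Reserve one coordinate vector $e_0$, and form $b=\lfloor(d-1)/3\rfloor$ blocks of three further coordinates. Each block contains the $N$ points $(1,\cos\theta_k,\sin\theta_k)$. The vector with weight one on $e_0$ and on the first coordinate of each block takes the value one at all points.

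Independently in each block, its weights can be changed to realize (3). This will be called *flipping* point $k$. The spread is then at most $N^2$, and it equals one when $N=2$.

i) Let $N=\max\{2,\lfloor\sqrt{\min\{B,n/d\}}\rfloor\}$. Let $yx$ equal each block point with probability $p=\ln N/(4n)$, and $e_0$ otherwise. This is a valid distribution because $N^2\le n/d$.

A given point is unseen with probability $(1-p)^n\ge N^{-1/2}$. By Fact G, a block has no unseen point with probability at most $(1-N^{-1/2})^N<1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the blocks have an unseen point. Flipping one such point in each of these blocks gives $w\in\mathcal H_B^S$ with error at least $bp/2$.

ii) For $B<81$, use (i). Otherwise let $N=\lfloor\min\{\sqrt B,e^{n/d}\}\rfloor\ge9$ and $p=\ln N/(32n)$. An example selects each block with probability $2p$. In that case, $\mathcal A(z)$ consists of $e_0$ and a uniformly random subset of the points of the block. With the remaining probability, $\mathcal A(z)=\{e_0\}$. This is realized with $N+2$ labels by giving the correct label the zero feature vector and repeating $e_0$ as needed.

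A block is selected more than $\frac12\ln N$ times with probability at most $1/8$. Conditionally on any smaller or equal count, its points are unseen independently, each with probability at least $N^{-1/2}$. So the block has no unseen point with probability at most $1/8+e^{-3}<1/4$. Flipping as in (i) gives error at least $bp/2$.

iii) Use the distribution of (i) with $N=\lfloor\sqrt H\rfloor$ and $p=\tau/b$. Put $\epsilon^2=\ln N/(18np)$. The assumptions ensure that $\epsilon,p\le1/2$ and $\epsilon^2np\ge3$. By Fact G, each point has empirical frequency at most $(1-\epsilon)p$ with probability at least $N^{-1/2}$.

As before, with probability at least $1/2$, at least half of the blocks contain such a point. Flip one in each of them. Then $\hat L_B(w)$ is the total frequency of the flipped points, which is at most $\tau$. Moreover,

$$\mathrm{err}(w)-\hat L_B(w)\ge\frac{b\epsilon p}2=\frac12\sqrt{\frac{\tau b\ln N}{18n}}.$$ ■

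The construction also shows that the variance of the margins cannot replace their range. Take $B=(n/d)^{1/4}$ in (i). By Markov's inequality, with probability at least $3/4$, at most a fraction $4dN^2/n$ of the sample differs from $e_0$. Hence, with probability at least $1/4$, some classifier with all training margins at least one satisfies

$$\frac1n\sum_i(y_iw^\top x_i-1)^2\le C(d/n)^{1/4}\qquad\text{and}\qquad\mathrm{err}(w)\ge c\,\frac dn\ln\frac nd.$$

As $n/d$ grows, its margins look nearly perfect to the second order criteria behind linear discriminant analysis and the whitened SVM. Yet its error is of the largest order that the Vapnik-Chervonenkis bound allows.

## 6. Conclusions

Relative margin was shown to be an affine invariant certificate of generalization in finite dimension. The corresponding complexity is $d\ln(2B)$, with or without training errors and for any finite number of classes. The lower bounds show that this complexity cannot be reduced in general. The key step was to replace the inclusion of function classes by a comparison of their volumes, which lets the training data serve as its own landmarks.

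These results concern all predictors with a given relative margin. They do not show that the RMM outperforms the particular solution of the SVM, which already attains the optimal rate on separable data. The dimension-free bound was proved only for separated samples, and Corollary 5 only for two classes. Removing these two restrictions is left for future work.

## Appendix A. Standard results

In Facts A to C, $\nu$ is a probability measure with a log-concave density on $\mathbb R^d$ or on a subspace.

**Fact A** (Prékopa's theorem; Anderson, 1955). Marginals of $\nu$ and its restrictions to convex sets are log-concave. For convex $K,L$ and $0<\lambda<1$,
$$\nu(\lambda K+(1-\lambda)L)\ge\nu(K)^\lambda\nu(L)^{1-\lambda}.$$
If $\nu$ is even and $L$ is symmetric and convex, then $\nu(L+tw)$ is nonincreasing in $t\ge0$ for every $w\in\mathbb R^d$.

**Fact B** (Lovász and Simonovits, 1993; Guédon, 1999). For a closed symmetric convex set $L$ and $t\ge1$,
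$$1-\nu(tL)\le(1-\nu(L))^{(t+1)/2}.$$

**Fact C** (Grünbaum's inequality; Lovász and Vempala, 2007). Every closed halfspace containing the centroid of $\nu$ has mass at least $1/e$.

**Fact D** (Mecke's formula). For a Poisson sample $T$ with finite intensity measure $\nu$ and any $h\ge0$,
$$\mathbf E\sum_{z\in T}h(z,T\setminus z)=\int\mathbf E\,h(z,T)\,d\nu(z),$$
where $T\setminus z$ removes one copy of $z$.

**Fact E** (Dudley's inequality; Vershynin, 2018, Section 8.1). Let $X_f$ be a separable process with sub-Gaussian increments on a metric space of diameter $\varrho$ and covering numbers $\mathcal N(\epsilon)$. With probability at least $1-2e^{-x}$,
$$\sup_{f,f'}|X_f-X_{f'}|\le C\Big(\int_0^\varrho\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon+\varrho\sqrt x\Big).$$
In (8), the zero function is adjoined to the class.

**Fact F** (matrix Chernoff bound; Tropp, 2012). Let $x_1,\dots,x_k$ be independent, with $\mathbf E\,x_ix_i^\top=I$ and $\|x_i\|^2\le L$. Then $\frac1k\sum_ix_ix_i^\top\succeq I/2$ with probability at least $1-de^{-k/(8L)}$.

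**Fact G** Multinomial counts $N_k$ satisfy $\Pr[N_k>t\ \forall k\in I]\le\prod_{k\in I}\Pr[N_k>t]$ for every index set $I$ (Joag-Dev and Proschan, 1983). If $X$ is binomial with parameters $n$ and $p$, where $0<p,\epsilon\le1/2$ and $\epsilon^2np\ge3$, then $\Pr[X\le(1-\epsilon)np]\ge e^{-9\epsilon^2np}$ (Klein and Young, 2015).
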